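# Time-divided sparse flow matching is almost minimax optimal exactly up to the Sobolev exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching (FM) generates samples by integrating a vector field fitted by least squares. Fukumizu et al. (2024) give an almost minimax rate for FM in the Wasserstein distance $W_r$, $1\le r\le2$. They use a separate sparse model on each dyadic time interval and the noise schedule $\sigma_t\sim t^{1/2}$. This paper determines how far the range of $r$ extends when the models are sparse wavelet expansions, the training loss is minimized exactly, and the target is a continuous periodic Besov density in dimension $d\ge3$. We find the exact exponent of the risk for every $r\in[1,\infty]$. For every schedule $\sigma_t\sim t^\kappa$, the time-divided estimator is almost minimax if and only if $r\le 2d/(d-2)$. Beyond this point it loses a power of the sample size, even for the uniform density. If the intervals instead share one sparsity budget, the schedule decides the outcome. Over Hölder classes, $\kappa>1/2$ is then almost minimax for all $r$, $\kappa=1/2$ exactly for $r\le2d/(d-2)$, and $\kappa<1/2$ for no $r$.

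## 1 Introduction

Flow matching (Lipman et al., 2023; Albergo and Vanden-Eijnden, 2023; Liu et al., 2023) turns Gaussian noise into samples by an ordinary differential equation (ODE) whose vector field is learned by regression. Fukumizu et al. (2024) asked whether this procedure is statistically optimal. For a Besov density of smoothness $s$ and a schedule $\sigma_t\sim t^\kappa$ with $\kappa\ge1/2$, they state the rate $n^{-(s+(2\kappa)^{-1}-\delta)/(2s+d)}$ in $W_r$ for $1\le r\le2$. This is almost minimax at $\kappa=1/2$. Their estimator cuts time into dyadic intervals, and each interval near the data end receives its own network with about $N=n^{d/(2s+d)}$ nonzero weights.

The restriction $r\le2$ comes from the squared training loss. The statistical problem has no such restriction: for Hölder densities bounded below, the minimax rate is the same for every finite $r$ (Niles-Weed and Berthet, 2022). Higher orders matter because they detect errors confined to a small part of the distribution, such as mass pulled towards a few clusters of training points.

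To learn whether the restriction is real, one needs a lower bound for the trained estimator itself. We prove one for the exact minimizer of the FM loss over sparse wavelet expansions. Adaptive sparse expansions are the approximation scheme that the networks of Suzuki (2019), Oko et al. (2023) and Fukumizu et al. (2024) are built to emulate. Our theorems concern these expansions on the torus, and do not cover minimization over all sparse ReLU networks.

We prove the following.

- The time-divided estimator is almost minimax for all $r\le r_*:=2d/(d-2)$ and all $\kappa>0$.
- For $r>r_*$ it is polynomially suboptimal, with matching upper and lower exponents. No other polynomial sparsity level, common to the intervals, restores the rate.
- With one budget shared by all intervals, there is a phase transition at $\kappa=1/2$. On Hölder classes the affine path $\kappa=1$ is then almost minimax even in $W_\infty$, and the square-root schedule is not.

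## 2 Flow matching

### 2.1 Review of flow matching

Let $X_1,\dots,X_n\in[0,1)^d$ be independent with law $P$, density $p$ and empirical measure $P_n$. Time runs from $t=1$ (noise) to $t=0$ (data). The conditional path is $x_t=m_tX+\sigma_tZ$, where $Z\sim N_d(0,I_d)$ is independent of $X$. The coefficients are $C^1$ on $(0,1]$, with $\sigma_t>0$ and $(m_1,\sigma_1)=(0,1)$. As in Fukumizu et al. (2024), time and noise are integrated out of the training loss
$$
\frac1n\sum_{i=1}^n\int \mathbb E_Z\big|v(m_tX_i+\sigma_tZ,t)-m_t'X_i-\sigma_t'Z\big|^2dt. \tag{1}
$$
The minimizer over all fields transports $N_d(0,I_d)$ to $n^{-1}\sum_iN_d(m_tX_i,\sigma_t^2I_d)$. We use it on a fixed interval $[\bar t,1]$, where the error is only parametric. The sparse models operate on $[T_0,\bar t]$.

### 2.2 Path construction

On $(0,\bar t]$ let $\sigma_t=b_0t^\kappa$ and $m_t=1-\tilde b_0t^{\tilde\kappa}\ge1/2$, with all four parameters positive. Introduce the *heat time* $u(t)=\sigma_t^2/(2m_t^2)$ and write
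$$
v(x,t)=\frac{m_t'}{m_t}x-m_tu'(t)\,\phi_{u(t)}(x/m_t).
$$
In the variable $y=x/m_t$, the ODE is $dy/du=-\phi_u(y)$, solved with $u$ decreasing.

To remove boundary effects, we take $\phi_u$ periodic and read $y$ on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$. All Wasserstein distances, norms $\|\cdot\|_r$ and inner products refer to $\mathbb T$. Put
$$
p_u=e^{u\Delta}p,\qquad \tilde p_u=e^{u\Delta}P_n,\qquad \phi^\circ_u=\nabla\log p_u .
$$
The flow of the true field $\phi^\circ$ has marginals $p_u$. By Gaussian integration by parts, (1) equals a constant plus
$$
\mathcal L(\phi)=\int\omega(u)\big\{\langle\phi_u,\tilde p_u\phi_u\rangle-2\langle\phi_u,\nabla\tilde p_u\rangle\big\}du, \tag{2}
$$
where $\omega(u(t))=m_t^2u'(t)$. As $u\to0$, the weight $\omega(u)$ is asymptotic to a positive multiple of $u^\gamma$, where
$$
\gamma=1-\frac1{2\kappa}.
$$

## 3 Convergence rate of flow matching

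On each dyadic time interval, the field is a combination of a few atoms from a wavelet dictionary of size about $M$, where $N\ll M\ll n$. The *divided* estimator may use about $N$ atoms on each interval. The *pooled* estimator has about $N$ atoms in total, and the training loss decides where they go.

**Theorem 1 (Informal).** *For every $\kappa>0$ and $1\le r\le\infty$, the divided estimator satisfies*
$$
\sup_p\mathbb E\,W_r(\widehat P,P)=n^{-\frac{s+1}{2s+d}+o(1)}\Big(\frac MN\Big)^{\left(\frac1{r_*}-\frac1r\right)_+},\qquad r_*=\frac{2d}{d-2}. \tag{3}
$$
*Over a Hölder class, the orders $r$ for which each estimator is almost minimax are exactly the following.*

| | $\kappa<1/2$ | $\kappa=1/2$ | $\kappa>1/2$ |
|---|---|---|---|
| divided | $r\le r_*$ | $r\le r_*$ | $r\le r_*$ |
| pooled | none | $r\le r_*$ | all $r\le\infty$ |

The benchmark is a known lower bound.

**Proposition 2 (Niles-Weed and Berthet, 2022, Theorem 3).** *For the Besov class $\mathcal P$ of Section 4.2 and every $r\ge1$,*
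$$
\inf_{\widehat P}\sup_{p\in\mathcal P}\mathbb E\,W_r(\widehat P,P)\gtrsim n^{-\frac{s+1}{2s+d}} .
$$

The cited statement is on a cube. Its proof applies Assouad's lemma to wavelet perturbations of the uniform density, and is the same on $\mathbb T$.

As $M$ approaches $n$, the $W_\infty$ rate in (3) approaches $n^{-1/d}$. The whole benefit of smoothness is then lost.

### 3.1 Spare capacity and the Sobolev exponent

The following heuristic explains (3). At a noise scale $\ell\ll N^{-1/d}$, a model with $N$ spare atoms fits the largest sampling fluctuations, and these have width $\ell$. Each such atom moves mass $\ell^d$ by about $\ell(n\ell^d)^{-1/2}$. The cost in $W_r$ is about
$$
n^{-1/2}N^{1/r}\ell^{\,1-d/2+d/r}.
$$
This equals the minimax rate at $\ell=N^{-1/d}$. It grows as $\ell$ decreases precisely when $r>r_*$, which is also when the embedding $L^2\subset W^{-1,r}$ fails.

One such atom lowers (2) by about $\ell^{2\gamma}/n$. With a shared budget and $\gamma>0$, fine fluctuations lose the competition for atoms. With $\gamma<0$, they displace the signal.

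The proofs have two main difficulties. An $L^2$ oracle inequality does not control $L^r$ errors for $r>2$. Also, a large error in the field need not survive in the output, since it may be divergence-free or be undone on another time interval.

### 3.2 Related works

The closest work is Fukumizu et al. (2024), which takes time division from the analysis of diffusion models by Oko et al. (2023). Stéphanovitch et al. (2025) report a gap in the ODE stability step of the former, and prove almost minimax $W_1$ rates under a one-sided Lipschitz constraint. We do not use that step. The required Lipschitz bound is proved here for the unconstrained minimizer.

Gao and Jiao (2026) obtain the almost minimax $W_2$ rate on a cube with time-divided ReLU networks and the affine path. It is therefore already known that $\kappa=1/2$ is unnecessary for $r\le2$. Kunkel and Trabs (2025) treat $W_1$ for $s\le1$ through kernel density estimation. Chakraborty et al. (2026) bound $W_r$ for every finite $r$, at rates governed by intrinsic dimension without a gain from smoothness. These works bound the error of FM from above. To our knowledge, neither the threshold $r_*$ nor a matching lower bound for a size-constrained FM minimizer has appeared before.

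Several tools are borrowed. The level-by-level calculations follow wavelet thresholding theory (Donoho et al., 1996). The comparison of $W_r$ with a norm of smoothness $-1$ follows Niles-Weed and Berthet (2022). Exchanging one selected atom for another is a standard device in best subset selection (see Hazimeh and Mazumder, 2020).

## 4 Theoretical details

We write $a\lesssim b$ for $a\le Cb$. We write $a\lessapprox b$ if $a\le C_\delta n^\delta b$ for every $\delta>0$. Constants do not depend on $n$ or $p$, and $n$ is always large. Put $h=n^{-1/(2s+d)}$ and $N=h^{-d}$.

### 4.1 Problem setting

Let $t_j=2^{-j}\bar t$, $u_j=u(t_j)$ and $T_0=t_K$. The intervals are $J_j=[u_j,u_{j-1}]$ for $1\le j\le K$.

An *atom* $\psi_\lambda$ is a periodized orthonormal tensor Daubechies wavelet times a coordinate vector. Its level is $|\lambda|\ge0$, with the constants included in level $0$. The *dictionary* consists of the atoms of level at most $k_n$, and $M=2^{k_nd}$. We consider fields
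$$
\phi_u=\sum_{\lambda\in\Lambda_j}c_{j\lambda}(u)\psi_\lambda\qquad(u\in J_j),
$$
where $\Lambda_j$ is a subset of the dictionary and $c_{j\lambda}\in L^2(J_j)$. The estimator $\hat\phi$ minimizes (2) over the sets and the coefficients, under one of two constraints:
$$
\textit{divided: } |\Lambda_j|=S\text{ for every }j,\qquad\qquad \textit{pooled: } \sum_j|\Lambda_j|=S .
$$
Coefficients may vanish, so these constraints are equivalent to upper bounds. Given the sets, the coefficients solve a positive definite linear system at each time. Ties between sets are broken by any measurable rule.

The output $\widehat P$ is the law at $u_K$ of the solution of $dy/du=-\hat\phi_u(y)$. By Section 2.1, this solution starts at $u_0$ with density $\tilde p_{u_0}$.

### 4.2 Assumptions

- **(A1)** $d\ge3$, $1\le q\le\infty$ and $\alpha:=s-d/q>0$. The class $\mathcal P$ consists of the densities with $C_0^{-1}\le p\le C_0$ and $\|p-1\|_{B^s_{q,\infty}(\mathbb T)}\le C_0$, where $C_0>1$.
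- **(A2)** The path is as in Section 2.2, and $\bar t$ is fixed with $u_0\le1/2$.
- **(A3)** $n^{-R_0}\le u_K\le n^{-1}$ for a fixed $R_0>1$. In particular, $K\asymp\log n$.
- **(A4)** $M\asymp n^\mu$ with $d/(2\alpha+d)<\mu<1$. The wavelets are $C^L$, with $L$ large enough in terms of $s$ and $d$.
- **(A5)** $N\le S\le N(\log n)^{b}$ for a fixed $b>0$.

The case $q=\infty$ is the Hölder–Zygmund class. The lower bound on $\mu$ makes the dictionary contain every coefficient of $p$ that can exceed the noise level $n^{-1/2}$. It also makes $M/N$ a positive power of $n$.

### 4.3 Error bound for the vector field

For $\kappa>1/2$, define
$$
r_\kappa=q\,\frac{2s+d+2\gamma}{d-2+2\gamma}\in(2,\infty].
$$
This is infinite for $q=\infty$. For any $q$, it exceeds $r_*$ when $\kappa$ is close to $1/2$.

**Theorem 3.** *Assume (A1)–(A5). With probability at least $1-n^{-2}$, the following hold for all $u\in[u_K,u_0]$.*

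*(a) For the divided estimator, and for the pooled estimator with $\kappa=1/2$,*
$$
u\|\hat\phi_u-\phi_u^\circ\|_r\lessapprox h^{s+1}(M/N)^{(1/r_*-1/r)_+}\qquad(1\le r\le\infty).
$$

*(b) For the pooled estimator with $\kappa>1/2$, we have $u\|\hat\phi_u-\phi_u^\circ\|_r\lessapprox h^{s+1}$ for $1\le r\le r_\kappa$.*

*In both cases $\int_{u_K}^{u_0}\|\nabla\hat\phi_u\|_\infty du\lesssim1$.*

The proof is in Appendix B.1. An exchange argument bounds every coefficient of the regression residual. The normal equations are then inverted in $L^r$, uniformly over the selected set.

### 4.4 Lower bounds

**Theorem 4.** *Assume (A1)–(A4), and let $S=n^{\zeta+o(1)}$ with $0<\zeta<\mu$. Let $p\equiv1$. For the divided estimator, and for the pooled estimator with $\kappa=1/2$,*
$$
\mathbb E\,W_r(\widehat P,P)\gtrapprox n^{-1/2}S^{1/r}M^{1/r_*-1/r}\qquad(1\le r\le\infty).
$$

The proof is in Appendix B.2. We test the output against a localized copy of the sampling noise. An atom is selected because its coefficient is unusually large. Positivity of the heat multipliers then forces almost every relevant atom to contribute with the same sign, so different intervals cannot cancel.

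**Theorem 5.** *Assume (A1)–(A4) and one of the following:*

*(i) the estimator is pooled, $\kappa<1/2$, and (A5) holds;*

*(ii) the estimator is of either kind, and $S=n^{\zeta+o(1)}$ with $0<\zeta<d/(2s+d)$.*

*Then $\sup_{p\in\mathcal P}\mathbb E\,W_1(\widehat P,P)\ge n^ch^{s+1}$ for some $c>0$.*

The proof is in Appendix B.3.

### 4.5 Convergence rate under Wasserstein distance

**Theorem 6 (Main result).** *Assume (A1)–(A5), and put $\mathcal R_r=\sup_{p\in\mathcal P}\mathbb E\,W_r(\widehat P,P)$.*

*(a) For the divided estimator with any $\kappa>0$, and for the pooled estimator with $\kappa=1/2$, the risk $\mathcal R_r$ is given by (3) for all $1\le r\le\infty$. If $r>r_*$, the risk remains polynomially suboptimal when (A5) is replaced by $S=n^{\zeta+o(1)}$, for any $0<\zeta<\mu$.*

*(b) For the pooled estimator with $\kappa>1/2$, $\mathcal R_r=n^{-\frac{s+1}{2s+d}+o(1)}$ for $1\le r\le r_\kappa$.*

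*(c) For the pooled estimator with $\kappa<1/2$, there is $c>0$ such that $\mathcal R_r\ge n^{-\frac{s+1}{2s+d}+c}$ for all $r\ge1$.*

*Proof.* The lower bounds follow from Proposition 2 and Theorems 4 and 5, since $n^{-1/2}N^{1/r_*}=h^{s+1}$.

For the upper bounds, work on the event of Theorem 3, which is the event of Lemma 8. Its complement contributes at most $\sqrt d\,n^{-2}$. Let $\varepsilon=\sqrt{\log n/n}$ and $\xi=\tilde p_{u_0}-p_{u_0}$, so that $\|\xi\|_{C^1}\lesssim\varepsilon$. The smooth velocity $\nabla(-\Delta)^{-1}\xi/(p_{u_0}+\theta\xi)$, $0\le\theta\le1$, carries $p_{u_0}$ to $\tilde p_{u_0}$. It couples the two initial points within distance $C\varepsilon$.

Let $y_u$ and $\hat y_u$ be the true and learned trajectories from these points. Grönwall's inequality and the last assertion of Theorem 3 give
$$
|\hat y_{u_K}-y_{u_K}|\lesssim\varepsilon+\int_{u_K}^{u_0}|\hat\phi_u-\phi^\circ_u|(y_u)\,du .
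$$
The density of $y_u$ is $p_u\le C_0$. By Lemma 7, the limit $y_0\sim P$ exists and $|y_{u_K}-y_0|\lesssim\sqrt{u_K}\le\varepsilon$. Minkowski's inequality yields
$$
W_r(\widehat P,P)\lesssim\varepsilon+K\sup_u u\|\hat\phi_u-\phi_u^\circ\|_r .
$$
Now apply Theorem 3 and $\varepsilon\le h^{s+1}$. ∎

### 4.6 Discussion

Fukumizu et al. (2024) also constrain the size and the Lipschitz constant of the field. In our variables, such constraints bound $\sqrt u\|\phi_u\|_\infty$ and $u\|\nabla\phi_u\|_\infty$. For the targets in Theorems 4 and 5, both quantities tend to zero at the unconstrained minimizer with high probability, by Lemma 9. Imposing the constraints therefore does not affect these lower bounds.

They also use smaller models at noise scales above $h$. This does not affect Theorem 4 either. Away from the finest scale of the dictionary, its proof uses only $|\Lambda_j|\le S$.

## 5 Conclusion

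For time-divided sparse wavelet models, the range $r\le2$ extends to $r\le2d/(d-2)$ and no further. The obstruction is capacity reserved for times at which there is little signal to learn. Over Hölder classes, sharing the capacity removes it exactly when $\kappa>1/2$.

The exponents are exact, but we have not determined the $n^{o(1)}$ factors. The analysis also assumes continuous periodic targets and a dictionary smaller than the sample. A deep ReLU network can spread an oscillation over the whole domain with few weights, so it might distribute its overfitting more evenly than a wavelet model. Whether its exact minimizer has the same threshold remains open.

## References

- Albergo, M. S. and Vanden-Eijnden, E. (2023). Building normalizing flows with stochastic interpolants. *ICLR*.
- Bahouri, H., Chemin, J.-Y. and Danchin, R. (2011). *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer.
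- Chakraborty, S., Berthet, Q. and Bartlett, P. L. (2026). Generalization bounds for flow-matching generative models for intrinsically low-dimensional data. arXiv:2610.02663.
- Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.* 24.
- Fukumizu, K., Suzuki, T., Isobe, N., Oko, K. and Koyama, M. (2024). Flow matching achieves almost minimax optimal convergence. arXiv:2405.20879.
- Gao, Y. and Jiao, Y. (2026). Optimal rates for distribution learning with flow matching on compact domains. arXiv:2612.24225.
- Giné, E. and Nickl, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge.
- Hazimeh, H. and Mazumder, R. (2020). Fast best subset selection: coordinate descent and local combinatorial optimization algorithms. *Oper. Res.* 68.
- Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* 33.
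- Kunkel, L. and Trabs, M. (2025). On the minimax optimality of flow matching through the connection to kernel density estimation. Preprint.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Lipman, Y., Chen, R. T. Q., Ben-Hamu, H., Nickel, M. and Le, M. (2023). Flow matching for generative modeling. *ICLR*.
- Liu, X., Gong, C. and Liu, Q. (2023). Flow straight and fast: learning to generate and transfer data with rectified flow. *ICLR*.
- Niles-Weed, J. and Berthet, Q. (2022). Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.* 50.
- Oko, K., Akiyama, S. and Suzuki, T. (2023). Diffusion models are minimax optimal distribution estimators. *ICML*.
- Stéphanovitch, A., Aamari, E. and Levrard, C. (2025). Generalization bounds for score-based generative models: a synthetic proof. arXiv:2507.04794.
- Suzuki, T. (2019). Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces: optimal rate and curse of dimensionality. *ICLR*.

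# Appendix

## A Basic mathematical results

### A.1 Notation

Put $\varepsilon=\sqrt{\log n/n}$, $\ell=2^{-k_n}$ and $\eta=\varepsilon\sqrt M$. By (A4), $\eta$ decays like a power of $n$. We often use
$$
n^{-1/2}=h^{s+d/2},\qquad n^{-1/2}N^{1/r_*}=h^{s+1},\qquad \varepsilon M^{1/r_*}=\ell\eta .
$$
Let $A=\lceil2s+d\rceil$, $\alpha_0=\min(\alpha,1)/2$, $\rho_{jk}=2^k\sqrt{u_j}$ and $w_{jk}=\min(1,\rho_{jk}^{-A})$. Then
$$
u_j^{a/2}w_{jk}^{\vartheta}\le2^{-ka}\qquad(0\le a\le A\vartheta). \tag{4}
$$

Let $\Omega_j=\int_{J_j}\omega(u)\,du/u$. Write $\|\cdot\|_j$ and $\langle\cdot,\cdot\rangle_j$ for the $L^2$ norm and inner product of the probability measure $\omega(u)\,du/(u\Omega_j)$ on $J_j$. This measure is comparable to normalized Lebesgue measure.

For the divided estimator, we may rescale $\omega$ on each interval so that $\Omega_j=1$. **Throughout the appendix, $\gamma$ means $0$ for the divided estimator.** Thus $\Omega_j\asymp u_j^\gamma$ in all cases. A *pool* is a family of intervals sharing a budget: one interval for the divided estimator, and all of them for the pooled one.

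For a time-dependent field $F$, define the normalized coefficients and the pool norm by
$$
F^\lambda(u)=\sqrt u\,\langle\psi_\lambda,F_u\rangle,\qquad
\|F\|_{\rm pool}^2=\sum_{j\in\rm pool}\Omega_j\sum_\lambda\|F^\lambda\|_j^2=\int_{\rm pool}\omega\|F_u\|_2^2\,du .
$$
Let $V$ be the span of the dictionary. Let $\Pi$ and $\Pi_\Lambda$ be the orthogonal projections onto $V$ and onto the span of a subset $\Lambda$. Put $\xi_u=\tilde p_u-p_u$ and $G_uf=\Pi(\tilde p_uf)$ for $f\in V$. Define
$$
g_u=\Pi\nabla\xi_u,\qquad \nu_u=g_u-\Pi(\xi_u\Pi\phi_u^\circ),\qquad R_u=\Pi\nabla\tilde p_u-G_u\hat\phi_u .
$$
The normal equations are $\Pi_{\Lambda_j}R_u=0$ on $J_j$. For every $f\in V$,
$$
\Pi\nabla\tilde p_u-G_uf=\nu_u+b_u(f),\qquad b_u(f):=\Pi\big(p_u(\phi_u^\circ-\Pi\phi_u^\circ)\big)+G_u(\Pi\phi_u^\circ-f). \tag{5}
$$

### A.2 Wavelets and probability inequalities

We use the following facts (Giné and Nickl, 2016, Chapter 4). Here $1\le r\le\infty$ and $k=|\lambda|$.

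**(W1)** On one level,
$$
\Big\|\sum_\lambda c_\lambda\psi_\lambda\Big\|_r\asymp2^{kd(1/2-1/r)}\|c\|_{\ell^r},\qquad 2^{kd(1/2-1/r)}\big\|(\langle|\psi_\lambda|,|f|\rangle)_\lambda\big\|_{\ell^r}\lesssim\|f\|_r .
$$
Hence every $\Pi_\Lambda$ has norm $O(\log n)$ on $L^r$.

**(W2)** For integers $0\le a<L$ and $k\ge1$, we have $|\langle\psi_\lambda,f\rangle|\lesssim2^{-k(a+d/2)}\|\nabla^af\|_\infty$. The projection $\Pi$ is uniformly bounded on $L^r$ and on $C^a$. For $f\in V$, we have $\|\nabla f\|_\infty\lesssim\ell^{-1}\|f\|_\infty$ and $\|f\|_\infty\lesssim\sqrt M\|f\|_2$.

**(W3)** For $|a|<L$, the level-$k$ coefficients of $f$ have $\ell^q$ norm at most $C2^{-k(a+d/2-d/q)}\|f\|_{B^a_{q,\infty}}$.

We also need one observation. For large $k$, consider the spectral measure of $2^{-k}\operatorname{div}\psi_\lambda$ with respect to $-4^{-k}\Delta$. By scaling, it has mass $\asymp1$ and a bounded first moment. Its moment of order $-2$ is at most $4^k\|\psi_\lambda\|_{\dot H^{-1}}^2\lesssim1$. Markov's inequality gives:

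**(W4)** This measure puts mass $\gtrsim1$ on a fixed compact subinterval of $(0,\infty)$.

For a function $Z$ with $|Z|\le b$ and $\operatorname{Var}_PZ\le v$, write $\bar Z=\int Z\,d(P_n-P)$.

**(P1)** Bernstein's inequality: $\mathbb P(\bar Z\ge x)\le\exp\{-nx^2/(2v+4bx/3)\}$.

**(P2)** Kolmogorov's converse (Ledoux and Talagrand, 1991, Lemma 8.1): suppose that the variance equals $v$, $nx^2/v\to\infty$ and $bx/v\to0$. Then $\mathbb P(\bar Z>x)\ge\exp\{-(1+o(1))nx^2/(2v)\}$.

**(P3)** Talagrand's inequality (Klein and Rio, 2005): let $T=\sup\bar Z$ over a countable family of such functions. With probability at least $1-2e^{-x}$,
$$
|T-\mathbb ET|\lesssim\sqrt{(v+b\,\mathbb ET)x/n}+bx/n .
$$

### A.3 Basic bounds for the true field and the noise

**Lemma 7.** *For $0<u\le1$ and each fixed integer $a\ge0$, both $\|\nabla p_u\|_{C^a}$ and $\|\phi_u^\circ\|_{C^a}$ are $O(u^{(\alpha_0-1-a)/2})$. Let $\beta_{j\lambda}=\sup_{J_j}|(\phi^\circ)^\lambda|$. For every level $k$ and each fixed $0<q'\le q$,*
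$$
\max_{|\lambda|=k}\beta_{j\lambda}\lesssim w_{jk}2^{-k(\alpha+d/2)},\qquad
\Big(2^{-kd}\sum_{|\lambda|=k}\beta_{j\lambda}^{q'}\Big)^{1/q'}\lesssim w_{jk}2^{-k(s+d/2)}. \tag{6}
$$

*Proof.* The first assertion follows from $\|p\|_{C^{\alpha_0}}\lesssim1$, heat kernel estimates, and $p_u\ge C_0^{-1}$.

For the second, $p_u$ and $u\Delta p_u$ are uniformly bounded and have $B^{s+a}_{q,\infty}$ norm $O(u^{-a/2})$. For uniformly bounded functions, products and smooth compositions have Besov norms of positive order at most linear in those of their arguments (Bahouri et al., 2011, Corollary 2.86 and Theorem 2.87). Hence $\log p_u$ and $u\partial_u\log p_u=u\Delta p_u/p_u$ obey the same bound.

Apply (W3) to their gradients with $a=0$ and $a=A+1$. Bound the supremum over $J_j$ by the value at an endpoint plus the integral of the derivative. This gives $\|(\beta_{j\lambda})_{|\lambda|=k}\|_{\ell^q}\lesssim w_{jk}2^{-k(\alpha+d/2)}$. Hölder's inequality yields (6). ∎

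**Lemma 8.** *There is an event $\mathcal E$ of probability at least $1-n^{-9}$ on which the following hold for $u\in[u_K,1]$, $k=|\lambda|\le k_n$ and $\rho=2^k\sqrt u$.*

*(i) $\|\nabla^a\xi_u\|_\infty\lesssim\varepsilon u^{-a/2-d/4}$ for $u\ge\ell^2$ and $0\le a\le L$.*

*(ii) $\|\Pi(\xi_uf)\|_r\lesssim\eta\|f\|_r$ for $f\in V$ and $1\le r\le\infty$. Consequently, the spectrum of $G_u$ lies in $[1/(2C_0),2C_0]$, and $\|b_u(f)\|_r\lesssim\|\phi_u^\circ-f\|_r$.*

*(iii) $|g^\lambda|+u|\partial_ug^\lambda|\lesssim\varepsilon\min(\rho,\rho^{-A})$ and $|\nu^\lambda|\lesssim\varepsilon\min(1,\rho^{-A})$.*

*(iv) If $2^{kd}\ge N$ and $4^{-k}\in J_j$, then $\sum_{|\lambda|=k}\|g^\lambda\|_j^2\gtrsim2^{kd}/n$.*

*Proof.* By (P1), $|\bar Z|\lesssim\varepsilon\|Z\|_2+\varepsilon^2\|Z\|_\infty$ simultaneously for polynomially many functions, outside an event of probability $n^{-10}$. The quantities in (i)–(iii) have polynomially bounded derivatives in space and time. It therefore suffices to treat a grid.

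For (i), take $Z$ to be a derivative of the heat kernel. For (ii), use the scaling-function basis of $V$. The matrix of $f\mapsto\Pi(\xi_uf)$ has $O(1)$ nonzero entries in each row and column. Each entry is some $\bar Z$ with $\|Z\|_2\lesssim\sqrt M$ and $\|Z\|_\infty\lesssim M$, so it is $O(\eta)$.

For (iii) with $\rho\le1$, take $Z=\sqrt u\,e^{u\Delta}\operatorname{div}\psi_\lambda$ and $u\partial_uZ$. Their $L^2$ norms are $O(\rho)$, and their suprema are $O(\rho\sqrt M)$. Also take $Z=\sqrt u\,e^{u\Delta}(\psi_\lambda\cdot\Pi\phi_u^\circ)$, whose two norms are $O(1)$ and $O(\sqrt M)$. For $\rho>1$, apply (W2) with $a=A$, using (i) and Lemma 7.

For (iv), we first record a consequence of (P3). Let $T$ be the supremum of $\sum_{j,\lambda}\langle g^\lambda,e_{j\lambda}\rangle_j$ over a deterministic family with $\sum\|e_{j\lambda}\|_j^2\le m$. The operator $\sqrt u\,e^{u\Delta}\operatorname{div}$ is uniformly bounded on $L^2$ and $L^\infty$. Thus (P3) applies, on a countable dense subfamily, with $v\lesssim Km$ and $b\lesssim\sqrt{KMm}$. With probability at least $1-n^{-11}$,
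$$
|T-\mathbb ET|\lesssim\varepsilon\sqrt{Km}+\big(\varepsilon\sqrt m\,\mathbb ET\big)^{1/2}. \tag{7}
$$
Take $T^2=\sum_{|\lambda|=k}\|g^\lambda\|_j^2$ and $m=1$. A function of Lebesgue mean zero satisfies $\operatorname{Var}_PZ\ge C_0^{-1}\|Z\|_2^2$. Hence (W4) gives $\mathbb ET^2\gtrsim2^{kd}/n$. Since always $T\lesssim\sqrt M$, (7) implies $\mathbb ET^2\lesssim(\mathbb ET)^2+K\varepsilon^2$. Therefore $\mathbb ET\gtrsim(2^{kd}/n)^{1/2}$, and (7) proves (iv). ∎

### A.4 Least squares on a selected set

**Lemma 9.** *On $\mathcal E$, the following hold uniformly for $u\in[u_K,u_0]$.*

*(i) Let $\Lambda$ be any subset of the dictionary, and let $f$ lie in its span. Then $\|f\|_r\lessapprox\|\Pi_\Lambda G_uf\|_r$ for $2\le r\le\infty$.*

*(ii) With $H_u=\sqrt u\|\nabla p_u\|_\infty+u\|\nabla^2p_u\|_\infty+\eta$,*
$$
\sqrt u\|\hat\phi_u\|_\infty+u\|\nabla\hat\phi_u\|_\infty\lessapprox H_u .
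$$

*Proof.* (i) Put $F=\Pi_\Lambda G_uf$ and fix $\delta>0$. Lemma 8(ii) gives $\|f\|_2\lesssim\|F\|_2\le\|F\|_r$. Thus the levels of $f$ with $2^k\le n^\delta$ have total supremum norm $O(n^{\delta d/2}\|F\|_r)$.

For an atom $\lambda\in\Lambda$ of higher level, choose $x_\lambda$ in its support. Then
$$
p_u(x_\lambda)\langle\psi_\lambda,f\rangle=\langle\psi_\lambda,F\rangle-\langle\psi_\lambda,(p_u-p_u(x_\lambda))f\rangle-\langle\psi_\lambda,\Pi(\xi_uf)\rangle .
$$
By (W1) and the Hölder continuity of $p_u$, each such level has $L^r$ norm at most $C\|F\|_r+C(n^{-\delta\alpha_0}+\eta)\|f\|_r$. Sum over the $O(\log n)$ levels and absorb the last term.

(ii) By (W2) and Lemma 8(iii), with $\rho=2^k\sqrt u$,
$$
2^{kd/2}\sqrt u\,|\langle\psi_\lambda,\nabla\tilde p_u\rangle|\lesssim H_u\min(1,\rho^{-1}).
$$
The normal equations and (i) give $\sqrt u\|\hat\phi_u\|_\infty\lessapprox H_u$. For $u\le\ell^2$, (W2) then gives the gradient bound.

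For $u>\ell^2$, Lemmas 7 and 8(i) show that $\tilde p_u\ge1/(2C_0)$ and $\|\nabla\tilde p_u\|_\infty\lesssim u^{-1/2}$. Every selected atom satisfies
$$
\tilde p_u(x_\lambda)\langle\psi_\lambda,\hat\phi_u\rangle=\langle\psi_\lambda,\nabla\tilde p_u\rangle-\langle\psi_\lambda,(\tilde p_u-\tilde p_u(x_\lambda))\hat\phi_u\rangle .
$$
Hence $2^{kd/2}|\hat\phi^\lambda|\lessapprox H_u/\rho$. Each level therefore contributes $\lessapprox H_u$ to $u\|\nabla\hat\phi_u\|_\infty$. ∎

For each pool, let $\hat\tau^2$ be the minimum of $\Omega_j\|\hat\phi^\lambda\|_j^2$ over its $S$ selected pairs $(j,\lambda)$.

**Lemma 10.** *On $\mathcal E$, every pair $(j,\lambda)$ of the pool satisfies*
$$
\Omega_j\|R^\lambda\|_j^2\lesssim\hat\tau^2,\qquad \sup_{J_j}|R^\lambda|\lessapprox\|R^\lambda\|_j+n^{-2}.
$$

*Proof.* The residual vanishes on selected pairs, so let $(j,\lambda)$ be unselected. Delete the term attaining $\hat\tau$, and add $\theta\langle\psi_\lambda,R_u\rangle\psi_\lambda$ on $J_j$. The resulting field is feasible. The normal equations, orthonormality and $G_u\le2C_0$ bound the change in loss by
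$$
-2\theta\,\Omega_j\|R^\lambda\|_j^2+2C_0\big(\theta^2\Omega_j\|R^\lambda\|_j^2+\hat\tau^2\big).
$$
This must be nonnegative. Taking $\theta=1/(2C_0)$ proves the first bound.

For the second, the Gaussian kernel gives $|u^m\partial_u^m\tilde p_u|\le C_m\tilde p_{2u}$. Thus $u^m\partial_u^mG_u$ has operator norm at most $C_m$ on $L^2$. Also $\|u^m\partial_u^m\nabla\tilde p_u\|_\infty\le C_mu^{-(d+1)/2}$. Differentiating the normal equations gives $|u^m\partial_u^mR^\lambda|\le C_mn^C$ on $J_j$, with $C$ independent of $m$.

Taylor's formula on subintervals of length $\theta\le1$ gives, for a function $F$ on $[0,1]$,
$$
\|F\|_\infty\le C_m\big(\theta^{-1/2}\|F\|_2+\theta^m\|F^{(m)}\|_\infty\big).
$$
Rescale $J_j$, take $\theta=n^{-\delta}$, and choose $m$ large. ∎

## B Proof of main theorems

### B.1 Proof of Theorem 3

We work on $\mathcal E$. Here $0\le\gamma<1$. By (6), the levels $k>C\log n$ contribute at most $n^{-2}$ to $\sqrt u\,\phi_u^\circ$ in supremum norm, for a large constant $C$. We omit them, so sums over $(j,k)$ have $O(\log^2n)$ terms.

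**(I) A comparison field.** Let $q'=2d/(2s+d+2\gamma)$, which is at most $\min(q,2)$. Put
$$
\tau_j=n^{-1/2}(\log n)^{3/q'}(h/\sqrt{u_j})^\gamma,\qquad O_j=\{\lambda:\beta_{j\lambda}>\tau_j\}.
$$
By (4),
$$
w_{jk}/\tau_j\le n^{1/2}(\log n)^{-3/q'}(2^kh)^{-\gamma}. \tag{8}
$$
The first bound in (6), together with (A4), shows that $O_j$ lies in the dictionary. The second gives
$$
\sum_{|\lambda|=k}(\beta_{j\lambda}/\tau_j)^{q'}\lesssim2^{kd}(2^kh)^{-d}(\log n)^{-3}=N(\log n)^{-3}.
$$
Hence $\sum_j|O_j|\le S/2$, and $\phi_u^*=\Pi_{O_j}\phi_u^\circ$ is feasible. Since $q'\le2$, the same display gives
$$
\|\phi^\circ-\phi^*\|_{\rm pool}^2\lessapprox h^{2\gamma}N/n .
$$

**(II) The $L^2$ error and the residual.** Put $f=\hat\phi-\phi^*$. Optimality and (5) give
$$
\int_{\rm pool}\omega\langle f_u,G_uf_u\rangle\,du\le2\int_{\rm pool}\omega\langle f_u,\nu_u+b_u(\phi_u^*)\rangle\,du .
$$
The field $f$ uses at most $2S$ pairs of the pool. By Lemma 8(iii) and (4), the restriction of $\nu$ to these pairs has squared pool norm
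$$
\lessapprox n^{-1}\max_k4^{-k\gamma}\min(N,2^{kd})\le h^{2\gamma}N/n .
$$
The Cauchy–Schwarz inequality now yields
$$
\|f\|_{\rm pool}^2+\|\hat\phi-\phi^\circ\|_{\rm pool}^2\lessapprox h^{2\gamma}N/n. \tag{9}
$$
At least $S/2$ selected pairs lie outside the sets $O_j$, and $f^\lambda=\hat\phi^\lambda$ on those pairs. Thus $\hat\tau^2\lessapprox h^{2\gamma}/n$. Lemma 10 gives
$$
\sup_{J_j}|R^\lambda|\lessapprox\tau_j\qquad\text{for all }(j,\lambda). \tag{10}
$$

**(III) The $L^r$ error.** Let $r\ge2$, $u\in J_j$ and $\Lambda=\Lambda_j\cup O_j$. By (5), $G_uf_u=\nu_u+b_u(\phi^*_u)-R_u$. Lemma 9(i) and the normal equations give
$$
\|f_u\|_r+\|\hat\phi_u-\phi_u^\circ\|_r\lessapprox\|\Pi_\Lambda\nu_u\|_r+\|\Pi_{O_j}R_u\|_r+\|\phi_u^\circ-\phi_u^*\|_r. \tag{11}
$$
By (10) and the definition of $O_j$, the normalized coefficients of the last two fields are $\lessapprox\min(\beta_{j\lambda},\tau_j)$. After multiplication by $u$, their norms are therefore $\lessapprox\max_kE_{jk}$, where
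$$
E_{jk}=\sqrt{u_j}\,2^{kd(1/2-1/r)}\big\|(\min(\beta_{j\lambda},\tau_j))_{|\lambda|=k}\big\|_{\ell^r}.
$$
We use $\min(\beta,\tau)\le\beta^\vartheta\tau^{1-\vartheta}$ with two values of $\vartheta\in[1/A,1]$.

First take $\vartheta=(d-2+2\gamma)/(2s+d+2\gamma)$ and suppose that $\vartheta r\le q$. By (6) and (4),
$$
E_{jk}\lessapprox2^{k\{d/2-1+\gamma-\vartheta(s+d/2+\gamma)\}}\,h^{(1-\vartheta)(s+d/2+\gamma)}=h^{s+1}. \tag{12}
$$
For $\gamma>0$ this covers $r\le r_\kappa$. For $\gamma=0$ it covers $r=r_*$, because $qs>d$.

Next take $r=\infty$ and $\vartheta=(d-2)/(2\alpha+d)$, and suppose that $\tau_j\lessapprox n^{-1/2}$. By (6), (4) and (A4),
$$
E_{jk}\lessapprox n^{-(1-\vartheta)/2}\lesssim\ell\eta. \tag{13}
$$

Finally, $|\Lambda|\le2S$ and Lemma 8(iii) give
$$
u\|\Pi_\Lambda\nu_u\|_r\lessapprox n^{-1/2}\max_{k\le k_n}2^{kd(1/r_*-1/r)}\min(N,2^{kd})^{1/r}\le h^{s+1}(M/N)^{(1/r_*-1/r)_+}. \tag{14}
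$$
For $\gamma=0$, (11)–(14) prove (a) at $r=r_*$ and $r=\infty$. Monotonicity and interpolation give the other values of $r$.

**(IV) Suppression of fine noise for $\gamma>0$.** We first show that
$$
\hat\tau\gtrapprox n^{-1/2}h^\gamma. \tag{15}
$$
Fix a small $\delta>0$. Choose $k$ with $2^k\asymp n^\delta/h$, and choose $j$ with $4^{-k}\in J_j$. By (5),
$$
R_u=g_u-\Pi(\xi_u\Pi\phi_u^\circ)+b_u(\hat\phi_u).
$$
Measure the three terms in the seminorm $(\sum_{|\lambda|=k}\|F^\lambda\|_j^2)^{1/2}$.

- The first is $\gtrsim(2^{kd}/n)^{1/2}\asymp n^{\delta d/2}\sqrt{N/n}$, by Lemma 8(iv).
- The second is $O(\varepsilon2^{kd/2}2^{-k\alpha_0})$, by Lemmas 7 and 8(i).
- The third is $\lessapprox n^{\delta\gamma}\sqrt{N/n}$, by (9).

The first term dominates. Some atom therefore has $\|R^\lambda\|_j\gtrsim n^{-1/2}$. Lemma 10 gives $\hat\tau\gtrsim n^{-1/2}(hn^{-\delta})^\gamma$, which proves (15).

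Now let $2\le r\le r_\kappa$, let $j$ be arbitrary, and put $F_j=\sup_{J_j}u\|f_u\|_r$. We improve (14). Levels with $2^kh\le n^\delta$ contribute $\lessapprox n^{\delta d/2}h^{s+1}$. On the higher levels, (8) gives $|\nu^\lambda|\lessapprox n^{-\delta\gamma}\tau_j$. The atoms of $O_j$ on these levels contribute $\lessapprox h^{s+1}$, by (12).

For $\lambda\in\Lambda_j\setminus O_j$, (15) gives $\tau_j\lessapprox\|f^\lambda\|_j$. Since $r\ge2$, Minkowski's inequality gives, on each level,
$$
\big\|(\|f^\lambda\|_j)_\lambda\big\|_{\ell^r}\le\sup_{u\in J_j}\big\|(f^\lambda(u))_\lambda\big\|_{\ell^r}.
$$
These atoms therefore contribute $\lessapprox n^{-\delta\gamma}F_j$. By (11),
$$
F_j\lessapprox n^{\delta d/2}h^{s+1}+n^{-\delta\gamma}F_j .
$$
Absorb the last term. Since $\delta$ is arbitrary, this and (12) prove (b).

**(V) The Lipschitz constant.** For $u\le h^2$, Lemmas 7 and 9(ii) give $u\|\nabla\hat\phi_u\|_\infty\lessapprox h^{\alpha_0}+\eta$. The integral of $\|\nabla\hat\phi_u\|_\infty$ over these times tends to zero.

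For $u\ge h^2$ we have $\tau_j\lessapprox n^{-1/2}$. Thus (11), (13) and (14) give $u\|\hat\phi_u-\phi_u^\circ\|_\infty\lessapprox\ell\eta$. By (W2), $u\|\nabla(\hat\phi_u-\Pi\phi_u^\circ)\|_\infty\lessapprox\eta$. Finally, $\|\nabla\Pi\phi_u^\circ\|_\infty\lesssim u^{\alpha_0/2-1}$ is integrable. ∎

### B.2 Proof of Theorem 4

Now $p\equiv1$, $\phi^\circ=0$ and $\Omega_j\asymp1$. Define
$$
Y_{j\lambda}=\Omega_j^{1/2}\|g^\lambda\|_j,\qquad \theta_{j\lambda}=n\Omega_j\sup_{\|e\|_j=1}\operatorname{Var}\langle g^\lambda,e\rangle_j .
$$
On $\mathcal E$, Lemma 8(iii) gives
$$
Y_{j\lambda}\lesssim\varepsilon\min(\rho_{jk},\rho_{jk}^{-1}). \tag{16}
$$

Let $k_*\le k_n$ be a deterministic level tending to infinity, to be chosen in step (III). Put $\ell_*=2^{-k_*}$. For a constant $B$, call $(j,k)$ *$B$-central* if
$$
2^{|k-k_*|}\le B\quad\text{and}\quad B^{-1}\le\rho_{jk}\le B .
$$
We use the same word for $(j,\lambda)$ when $|\lambda|=k$. Attach two linear statistics to each pair $(j,\lambda)$:
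$$
z_1=u_j^{-1/2}\int_{J_j}\langle\psi_\lambda,\nabla\xi_u\rangle\,du,\qquad z_2=\ell_*\big\langle\psi_\lambda,\nabla(-\ell_*^2\Delta)^d\xi_{\ell_*^2}\big\rangle .
$$
The first measures the displacement that the atom causes. The second measures its pairing with our test function.

**Lemma 11.** *The following hold uniformly for $y$ and $\theta$ in compact subsets of $(0,\infty)$.*

*(i) If $\theta_{j\lambda}\le\theta$, then $\mathbb P(\mathcal E,\ Y_{j\lambda}\ge y\varepsilon)\le n^{-y^2/(2\theta)+o(1)}$.*

*(ii) For a $B$-central pair, $\theta_{j\lambda}\asymp_B1$ and $\mathbb P(Y_{j\lambda}>y\varepsilon)\ge n^{-y^2/(2\theta_{j\lambda})-o(1)}$.*

*(iii) There is $c_B>0$ such that, for a $B$-central pair,*
$$
\mathbb P\big(\mathcal E,\ Y_{j\lambda}\ge y\varepsilon,\ z_1z_2\le c_By^2\varepsilon^2\big)\le n^{-(1+c_B)y^2/(2\theta_{j\lambda})+o(1)} .
$$

*Proof.* For $\|e\|_j=1$, put $U_e=\Omega_j^{1/2}\langle g^\lambda,e\rangle_j$. All linear statistics in this proof have summands of size $O(\sqrt M)$. Since $\varepsilon\sqrt M\to0$, (P1) and (P2) give Gaussian tail exponents at deviations of order $\varepsilon$.

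On $\mathcal E$, the function $g^\lambda/\varepsilon$ is uniformly bounded and Lipschitz in $u/u_j$. So for each $\iota>0$ there is a deterministic set of unit vectors, of cardinality depending only on $\iota$, such that $\max_eU_e\ge Y_{j\lambda}-\iota\varepsilon$ on $\mathcal E$. Applying (P1) and letting $\iota\to0$ proves (i).

For two spectral multipliers $a_1,a_2$, uniformity of $P$ gives
$$
n\operatorname{Cov}\big(\langle\psi_\lambda,\nabla a_1(-\Delta)P_n\rangle,\langle\psi_\lambda,\nabla a_2(-\Delta)P_n\rangle\big)=\big\langle\operatorname{div}\psi_\lambda,(a_1a_2)(-\Delta)\operatorname{div}\psi_\lambda\big\rangle. \tag{17}
$$
The multipliers defining $g^\lambda(u)$, $z_1$ and $z_2$ are positive on $(0,\infty)$. For a central pair, (W4) therefore shows that all their variances and covariances lie in $[c/n,C/n]$, uniformly for times in $J_j$. Constants in the rest of this proof may depend on $B$. It follows that $\theta_{j\lambda}\asymp1$. Applying (P2) to a maximizing $e$ proves (ii).

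For (iii), write $e=e_+-e_-$, and let $\pi_\pm=\langle e_\pm,1\rangle_j$. Comparing $e$ with $|e|$ gives
$$
n\operatorname{Var}U_e\le\theta_{j\lambda}-c\,\pi_+\pi_-,\qquad\text{and also}\qquad n\operatorname{Var}U_e\le C(\pi_++\pi_-)^2 .
$$
Suppose that $n\operatorname{Var}U_e>(1-c_1)\theta_{j\lambda}$, for a small $c_1>0$. Then one of $\pi_\pm$ is bounded below and the other is $O(c_1)$. For $c_1$ small enough, there is a sign $\varsigma$, depending only on $e$, such that
$$
n\operatorname{Cov}(U_e,\varsigma z_i)\ge c_2>0\qquad(i=1,2).
$$
For a small $c_3>0$, both variables $U_e-c_3\varsigma z_i$ then have variance at most $(1-c_4)\theta_{j\lambda}/n$, with $c_4>0$.

On the event in (iii), some $e$ in the finite set satisfies $U_e\ge(y-\iota)\varepsilon$. Either this $U_e$ has variance at most $(1-c_1)\theta_{j\lambda}/n$, or the sign $\varsigma$ is defined. In the second case, $\varsigma z_i\le\sqrt{c_B}\,y\varepsilon$ for some $i$, and hence
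$$
U_e-c_3\varsigma z_i\ge(y-\iota-c_3\sqrt{c_B}\,y)\varepsilon .
$$
Apply (P1) to these finitely many events, take $c_B$ small, and let $\iota\to0$. ∎

**(I) Linearization of the sampler.** Let $\Phi$ be the learned flow from $u_0$ to $u_K$. Define
$$
D=\sum_j\sum_{\lambda\in\Lambda_j}d_{j\lambda}\psi_\lambda,\qquad d_{j\lambda}=\int_{J_j}\langle\psi_\lambda,\nabla\xi_u\rangle\,du .
$$
The normal equations read $\hat\phi_u=\Pi_{\Lambda_j}g_u-\Pi_{\Lambda_j}(\xi_u\hat\phi_u)$. On $\mathcal E$, Lemma 8(iii) gives $u\|\Pi_{\Lambda_j}g_u\|_\infty\lesssim\ell\eta$. Lemma 8(ii) then gives
$$
u\|\hat\phi_u\|_\infty\lesssim\ell\eta,\qquad u\|\hat\phi_u-\Pi_{\Lambda_j}g_u\|_\infty\lessapprox\ell\eta^2 .
$$
Also $u\|\nabla\hat\phi_u\|_\infty\lesssim\eta$, by (W2). Integrating the ODE yields
$$
\|\Phi-\mathrm{id}\|_\infty\lessapprox\ell\eta,\qquad\|\Phi-\mathrm{id}-D\|_\infty\lessapprox\ell\eta^2. \tag{18}
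$$

**(II) Selection is almost thresholding.** Fix a pool, and let $Y_{(m)}$ be its $m$th largest value of $Y$. By Lemma 8(ii), the minimal loss for any given sets is $-(1+O(\eta))\sum Y_{j\lambda}^2$, with the sum taken over those sets.

The sum over the selected pairs is therefore within $O(\eta S\varepsilon^2)$ of the sum of the $S$ largest squares. Each selected pair with $Y_{j\lambda}^2<Y_{(S)}^2-\sqrt\eta\,\varepsilon^2$ adds at least $\sqrt\eta\,\varepsilon^2$ to this deficit. There are thus $O(S\sqrt\eta)$ such pairs.

Let $T_m=\sum_{i\le m}Y_{(i)}$, so that $\mathbb ET_m\lesssim m\varepsilon$. By (7), $|T_m-\mathbb ET_m|=o(S\varepsilon)$ for $m=S$ and $m=2S$, with probability at least $1-2n^{-11}$. Intersect $\mathcal E$ with these events for all pools. Define the deterministic threshold
$$
a=\mathbb E(T_{2S}-T_S)/S\lesssim\varepsilon .
$$
Since $Y_{(2S)}\le(T_{2S}-T_S)/S\le Y_{(S)}$, we obtain two conclusions:
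$$
\sum_{(j,\lambda)\in\rm pool}\mathbb P\big(Y_{j\lambda}>a+o(\varepsilon)\big)\le2S+1, \tag{19}
$$
$$
\text{on }\mathcal E,\text{ all but }O(S\sqrt\eta)\text{ selected pairs satisfy }Y_{j\lambda}\ge a-o(\varepsilon). \tag{20}
$$

The $2^{kd}$ translates of an atom give identically distributed values of $Y$. Consider a $B$-central pair with $2^{kd}=Mn^{-o(1)}$. Then $S2^{-kd}$ decays like a power of $n$, and (19) with Lemma 11(ii) gives
$$
a\asymp_B\varepsilon,\qquad n^{-a^2/(2\theta_{j\lambda}\varepsilon^2)}\le n^{o(1)}S2^{-kd}. \tag{21}
$$

**(III) Choice of the scale.** Let $S_{jk}$ be the expected number of selected atoms of level $k$ on $J_j$. We find $(j_*,k_*)$ such that, with $S_*=S_{j_*k_*}$,
$$
\rho_{j_*k_*}\asymp1,\qquad2^{k_*d}=Mn^{-o(1)},\qquad S_*\gtrsim S/\log^2n,\qquad\max_{j,k}S_{jk}\lesssim S_* . \tag{22}
$$
In this step we use (21) with the provisional choice $k_*=k_n$.

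*Divided estimator.* Choose $j_*$ with $\ell^2\in J_{j_*}$. Its threshold satisfies $a\gtrsim\varepsilon$, by (21). By (16) and (20), all but $o(S)$ of its selected atoms have level $k_n-O(1)$. One of these levels has $S_{j_*k}\gtrsim S$. Since every $S_{jk}\le S$, this proves (22).

*Pooled estimator with $\kappa=1/2$.* Here $\omega(u)$ has a positive limit as $u\to0$, and so does $2^ju_j$ as $j\to\infty$. Fix $j-2k$ and the type of atom, and let $k\to\infty$. The interval $4^kJ_j$, its probability measure and $\Omega_j$ converge. After rescaling time by $4^k$, the covariance kernel of $\sqrt n\,g^\lambda$ given by (17) converges to its analogue on $\mathbb R^d$. Hence $\theta_{j\lambda}$ converges.

The moment bounds preceding (W4) also give $\theta_{j\lambda}\lesssim\min(\rho_{jk}^2,\rho_{jk}^{-2})$. Therefore $\max_{j\ge1,\,|\lambda|=k}\theta_{j\lambda}$ converges to some $\bar\theta>0$, and the maximum is attained with $\rho_{jk}\asymp1$. At level $k_n$, (21) gives
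$$
a\asymp\varepsilon,\qquad n^{-a^2/(2\bar\theta\varepsilon^2)}\le n^{o(1)}S/M .
$$
Now let $(j_*,k_*)$ maximize $S_{jk}$. The last two properties in (22) are immediate, and they force $k_*\to\infty$. By (16) and (20), $\rho_{j_*k_*}\asymp1$. By (20) and Lemma 11(i),
$$
S_*\le n^{o(1)}2^{k_*d}S/M+O(S\sqrt\eta)+o(1).
$$
Hence $2^{k_*d}=Mn^{-o(1)}$, which completes (22).

**(IV) The test function.** Fix a large constant $B$. Let $U$ be the union of the supports of the selected $B$-central atoms. Let $\chi$ be the indicator of the $2\ell_*$-neighbourhood of $U$, mollified at scale $\ell_*$. Put
$$
f=(-\ell_*^2\Delta)^d\big(\chi\,\xi_{\ell_*^2}\big).
$$
On $\mathcal E$, we have $\|\nabla^if\|_\infty\lesssim\varepsilon\ell_*^{-i-d/2}$ for $i=0,1,2$, with constants independent of $B$. The $\ell_*$-neighbourhood of $\operatorname{supp}f$ has volume at most $C_BS\ell_*^d$.

Estimate $\langle\psi_\lambda,\nabla f\rangle$ directly if $k\ge k_*$, and move all derivatives onto $\psi_\lambda$ if $k<k_*$. This gives
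$$
|\langle\psi_\lambda,\nabla f\rangle|\lesssim\varepsilon2^k\min\big\{(2^k\ell_*)^{-1-d/2},(2^k\ell_*)^{3d/2}\big\}\le\varepsilon2^k2^{-|k-k_*|}.
$$
Lemma 8(iii) gives $|d_{j\lambda}|\lesssim\varepsilon2^{-k}\min(\rho_{jk},\rho_{jk}^{-1})$. Thus, with a constant independent of $B$,
$$
|d_{j\lambda}\langle\psi_\lambda,\nabla f\rangle|\lesssim\varepsilon^22^{-|k-k_*|}\min(\rho_{jk},\rho_{jk}^{-1}). \tag{23}
$$
Sum the two geometric series and use (22). The noncentral pairs contribute at most $CS_*\varepsilon^2/B$, in absolute value, to $\mathbb E[1_{\mathcal E}\langle D,\nabla f\rangle]$.

For a selected central pair, $\chi=1$ near the support of the atom. Its contribution is therefore exactly $(\sqrt{u_j}/\ell_*)z_1z_2$. By (20), (21) and Lemma 11(iii), the expected number of such pairs with $z_1z_2\le0$ is at most
$$
n^{o(1)}M(S/M)^{1+c_B}+O_B(S\sqrt\eta)+o(1)=o(S_*).
$$
By (23), their total contribution is $o(S_*\varepsilon^2)$.

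Apply the same argument to $(j_*,k_*)$, which is $B_0$-central for some $B_0$ independent of $B$. In expectation, all but $o(S_*)$ of its selected atoms contribute at least $c_0\varepsilon^2$, where $c_0>0$ does not depend on $B$. Taking $B$ large gives
$$
\mathbb E[1_{\mathcal E}\langle D,\nabla f\rangle]\ge(c_0-C/B-o(1))S_*\varepsilon^2\gtrsim S_*\varepsilon^2. \tag{24}
$$

**(V) Passage to $W_r$.** We have
$$
\int f\,d(\widehat P-P)=\int(f\circ\Phi-f)(1+\xi_{u_0})+\int f\xi_{u_0},\qquad\|\xi_{u_0}\|_\infty\lesssim\varepsilon .
$$
Use Taylor's formula, (18), the support bound, and $\ell_*=\ell n^{o(1)}$. On $\mathcal E$,
$$
\Big|\int f\,d(\widehat P-P)-\langle D,\nabla f\rangle\Big|\lessapprox S\ell^d(\eta^3+\eta\varepsilon)=S\varepsilon^2(\eta+M^{-1/2}).
$$
This error is $o(S_*\varepsilon^2)$.

By (18), both $P$ and $\widehat P$ give $\operatorname{supp}f$ mass $O(S\ell_*^d)$. For any two points,
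$$
|f(x)-f(y)|\le\|\nabla f\|_\infty\operatorname{dist}(x,y)\,1\{x\text{ or }y\in\operatorname{supp}f\}.
$$
Integrate against an optimal coupling and apply Hölder's inequality. On $\mathcal E$,
$$
\Big|\int f\,d(\widehat P-P)\Big|\lessapprox\varepsilon M^{1/2+1/d}(S/M)^{1-1/r}\,W_r(\widehat P,P).
$$
Taking expectations and using (24) gives $\mathbb EW_r(\widehat P,P)\gtrapprox\varepsilon S^{1/r}M^{1/2-1/d-1/r}$. ∎

### B.3 Proof of Theorem 5

Fix a small $\delta>0$ and let $Q=\lfloor n^{-\delta}/h\rfloor$. For a small constant $c_1>0$, the density
$$
p(x)=1+c_1Q^{-s}\cos(2\pi Qx_1)
$$
belongs to $\mathcal P$. Testing against $\cos(2\pi Qx_1)/(2\pi Q)$ shows that its $W_1$ distance from the uniform law is $\gtrsim Q^{-s-1}$.

Work on $\mathcal E$. The initial density $\tilde p_{u_0}$ is within $O(\varepsilon)=o(Q^{-s-1})$ of $1$. Lemma 9(ii), with $H_u\lesssim Q^{-s}+\eta$, gives $\int\|\nabla\hat\phi_u\|_\infty du=o(1)$. The densities along the learned flow therefore stay bounded, and the mean displacement is $O(\int\|\hat\phi_u\|_2du)$. Since $Q^{-s-1}\asymp n^{\delta(s+1)}h^{s+1}$, it suffices to prove
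$$
\int_{u_K}^{u_0}\|\hat\phi_u\|_2\,du=o(Q^{-s-1}). \tag{25}
$$

Put $\varepsilon_1=Q^{-s-d/2}\asymp n^{-1/2+\delta(s+d/2)}$, so that $\varepsilon=o(\varepsilon_1)$. Integration by parts gives
$$
\Big|\int\psi_\lambda e^{2\pi iQx_1}\Big|\lesssim2^{-kd/2}\min\{1,(2^k/Q)^d\}\lesssim Q^{-d/2}.
$$
Together with Lemma 8(iii), this shows that every normalized coefficient of $\Pi\nabla\tilde p_u$ is $O(\varepsilon_1)$. The normal equations give
$$
\sqrt u\|\hat\phi_u\|_2\lesssim\varepsilon_1\sqrt{|\Lambda_j|}\qquad(u\in J_j). \tag{26}
$$

**Case (i).** Here $\gamma<0$. On the interval containing $\ell^2$, write $R_u=g_u+\Pi\nabla p_u-G_u\hat\phi_u$. After multiplication by $\sqrt u$, the last two terms have $L^2$ norm $O(\varepsilon_1\sqrt S)$. For small $\delta$, this is $o(\sqrt{M/n})$. By Lemma 8(iv), some atom of level $k_n$ therefore has $\|R^\lambda\|_j^2\gtrsim1/n$. Lemma 10 gives
$$
\hat\tau^2\gtrsim\ell^{2\gamma}/n .
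$$
On the other hand, (26) gives $\hat\tau^2\lesssim u_j^\gamma\varepsilon_1^2$ whenever $\Lambda_j\ne\emptyset$. Since $\gamma<0$, every such interval satisfies $\sqrt{u_j}\lesssim\ell n^{C\delta}$, with $C$ independent of $\delta$. The learned field vanishes on all other intervals. By (26),
$$
\int\|\hat\phi_u\|_2\,du\lesssim\ell n^{C\delta}\varepsilon_1\sqrt S .
$$
Since $\ell/h$ decays like a power of $n$, this is at most $h^{s+1}$ for small $\delta$. This proves (25).

**Case (ii).** Choose $\delta$ so small that $S/Q^d$ decays like a power of $n$. By (26), the times with $\sqrt u\le Q^{-1}\log n$ contribute at most
$$
CQ^{-s-1}\sqrt{S/Q^d}\,\log n=o(Q^{-s-1}).
$$
At larger times, $\nabla p_u$ is smaller than every power of $n$. The normal equations and Lemma 8(i) then give $\|\hat\phi_u\|_2\lesssim\|\nabla\tilde p_u\|_2\lesssim\varepsilon u^{-1/2-d/4}$. These times contribute
$$
O(\varepsilon Q^{d/2-1})=O(Q^{-s-1}\varepsilon/\varepsilon_1)=o(Q^{-s-1}).
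$$
This proves (25) and the theorem. ∎
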